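# How Nearly Can a Conventional Computer Stabilize a Planar Hopfield Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a state of a Hopfield network *ε-stable* if it becomes stable when each threshold is moved by at most ε times the total absolute weight at that neuron. It is shown that for planar networks with arbitrary integer weights and thresholds, an ε-stable state can be found in time $2^{O(1/\varepsilon)}$ times a polynomial in the input length. The same holds for networks that exclude any fixed minor. In the other direction, for every fixed rational $\delta>0$, finding an $n^{-\delta}$-stable state of an $n$-neuron planar network of degree at most 14 is PLS-complete. Thus the planar stable state problem has an efficient approximation scheme, but has no fully polynomial one unless every problem in PLS can be solved in polynomial time.

## 1 Introduction

How nearly can a conventional computer stabilize a planar Hopfield network? Simulating the network may take exponential time (Haken and Luby [13]). Parberry and Tseng [15, Theorem 3.1] proposed a polynomial-time alternative, which is to compute a maximum cut of the interconnection graph. Their theorem is stated for all planar networks, but the argument applies to *unbiased* ones, whose thresholds vanish when states are written as $\pm1$. General thresholds add to the cut problem a vertex adjacent to every neuron. The graph then need not be planar, and minimizing the energy becomes NP-hard (Barahona [3]).

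We treat arbitrary thresholds, and measure how far each neuron is from being stable. Let $n$ be the number of neurons and $L$ the length of the input. There are two main results.

1. For networks that exclude a fixed minor, including planar networks, an ε-stable state can be found in time $2^{O(1/\varepsilon)}L^{O(1)}$ (Theorem 3.2). This is polynomial even for $\varepsilon=1/\log n$. The state found is also approximately stable against simultaneous changes by any set of neurons.
2. For planar networks of degree at most 14, the problem is PLS-complete when $\varepsilon=n^{-\delta}$, for any fixed rational $\delta>0$ (Theorem 4.3). In particular, the exact algorithm of [15] cannot be extended to arbitrary thresholds unless all of PLS is solvable in polynomial time.

Both results have consequences for exact stability. Say that a network has *precision* at most $p$ if the weights at each neuron, after division by a factor private to that neuron, are integers whose magnitudes sum to at most $p$. Exact stable states of planar networks can be found in polynomial time at precision $O(\log n)$, and finding them is PLS-complete at precision $n^\delta$.

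The closest earlier work is as follows. On general graphs the exact problem is PLS-complete (Schäffer and Yannakakis [17]), even at degree five (Elsässer and Tscheuschner [11]). Approximate stability has been studied for cut games, which are a special case of Hopfield networks. On general graphs, one can efficiently find a cut in which no vertex can improve its payoff by more than a factor of $3+\varepsilon$ (Bhalgat, Chakraborty, and Khanna [4]) or, with randomization, $2.7371+\varepsilon$ (Caragiannis and Jiang [8]). Our first result gives the factor $1+\varepsilon$ on graphs that exclude a fixed minor. The minimum *energy* of a planar network has an approximation scheme (Bansal, Bravyi, and Terhal [2]), but a state of nearly minimum energy may leave the lightly weighted neurons completely unstable. We know of no earlier approximation scheme or inapproximability result for stability in planar networks.

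Three sections follow. Section 2 fixes notation. Section 3 gives the algorithm and applies it also to four nonplanar families considered in [15]. Section 4 proves the hardness result, using a planar gadget that amplifies a weak signal when the signal carries a valid witness.

## 2 Background

We first define approximate stability, and then the complete problem from which we will reduce.

### 2.1 Hopfield Networks

A network consists of a graph $G=(V,E)$ with integer weights $w_{uv}$ and integer thresholds $\theta_v$, written in binary. The *energy* of a state $x\in\{0,1\}^V$ is
$$\mathcal E(x)=\sum_v\theta_vx_v-\sum_{uv\in E}w_{uv}x_ux_v .$$
The *force* on $v$ is $F(v)=\sum_u w_{uv}x_u-\theta_v$. The state is *stable* if $x_v=1$ whenever $F(v)>0$, and $x_v=0$ whenever $F(v)<0$. Our results on exact stability remain true if a neuron with zero force is required to be inactive.

Let $W_v=\sum_u|w_{uv}|$ and $W(S)=\sum_{v\in S}W_v$. The *gain* $g_x(S)$ is the decrease in energy when all neurons of $S$ are flipped in state $x$. The state $x$ is *ε-stable* if $g_x(\{v\})\le\varepsilon W_v$ for every $v$. This agrees with the definition in the abstract. It is *strongly ε-stable* if
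$$g_x(S)\le\varepsilon W(S)\qquad\text{for every }S\subseteq V.$$
The latter is the kind of point that appears in Ekeland's variational principle [10].

The *precision* of a network is the maximum, over neurons with $W_v>0$, of $W_v$ divided by the greatest common divisor of the weights at $v$.

### 2.2 PLS-completeness

The class PLS of polynomial local search problems is due to Johnson, Papadimitriou, and Yannakakis [14]. A reduction maps instances forward, and maps every local optimum back to a local optimum, both in polynomial time. Finding an ε-stable state is in PLS, the permitted moves being flips of a neuron $v$ that gain more than $\varepsilon W_v$.

We use the following standard form of the complete problem of [14].

**LocalOpt.** Given circuits $\sigma:\{0,1\}^r\to\{0,1\}^r$ and $\varphi:\{0,1\}^r\to\{0,\dots,2^m-1\}$, find $x$ with $\varphi(\sigma(x))\le\varphi(x)$.

## 3 Planar Hopfield Networks

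The algorithm processes neurons from heavy to light, two blocks at a time. This schedule is due to Caragiannis, Fanelli, Gravin, and Skopalik [7], and Caragiannis and Jiang [8] added moves by whole sets, which they find by semidefinite programming. We charge each set move a price proportional to its weight, and search for profitable moves with the shifting technique of Baker [1].

**Lemma 3.1** *Let $0<\varepsilon<1$ and $k=\lceil 15/\varepsilon\rceil$. Suppose we are given a network and disjoint sets $X_1,\dots,X_k\subseteq V$ such that every $G-X_j$ has treewidth at most $t$. Then a strongly ε-stable state can be found in time $2^{O(t)}(L/\varepsilon)^{O(1)}$.*

PROOF: Neurons with $W_v=0$ can be set optimally and discarded. Clip each remaining threshold to the interval $[-2W_v,2W_v]$. The force on a clipped neuron has constant sign and magnitude at least $W_v$, so that neuron takes its preferred value in any ε-stable state $x$. Up to a constant, undoing the clipping adds nonnegative terms to the energy that vanish at $x$, and so increases no gain at $x$. We may therefore assume $|\theta_v|\le 2W_v$. Writing $D(x,y)=W(\{v:x_v\ne y_v\})$, we have
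$$|\mathcal E(x)-\mathcal E(y)|\le 3D(x,y).\tag{1}$$

Put $\alpha=\varepsilon/5$ and $R=\lceil111n/\alpha^2\rceil$. Define blocks $C_i=\{v:R^i\le W_v<R^{i+1}\}$, and let $q$ be the largest index of a nonempty block. Note that $C_{-1}$ is empty. Starting from an arbitrary state $x^{q+1}$, run phases $i=q,q-1,\dots,-1$. In phase $i$, the price of a set is
$$\pi_i(S)=3\alpha W(S\cap C_{i+1})+\alpha W(S\cap C_i).$$

> *Phase $i$.* While there are $j$ and $S\subseteq(C_{i+1}\cup C_i)\setminus X_j$ such that the gain of $S$ exceeds $\pi_i(S)$, flip $S$. Call the resulting state $x^i$.

Gain minus price is a quadratic function of the indicator vector of $S$, and its interaction graph is a subgraph of $G-X_j$. A tree decomposition of width $O(t)$ can be found in time $2^{O(t)}n$ [5]. Dynamic programming on it maximizes this function in $2^{O(t)}$ times polynomial time.

For any $S\subseteq C_{i+1}\cup C_i$, some $j$ has $W(S\cap X_j)\le W(S)/k\le\alpha W(S)/3$. Applying the stopping condition to $S\setminus X_j$, and then (1), gives
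$$g_{x^i}(S)\le\pi_i(S)+\alpha W(S).\tag{2}$$

Next we bound the length of phase $i$. At any moment in it, let $\Delta$ be the decrease in energy since the phase began. Let $U$ be the set of neurons of $C_{i+1}$ whose values differ from those in $x^{i+1}$. Each has been paid for at least once, so $\Delta\ge3\alpha W(U)$. By (2) for phase $i+1$, flipping $U$ in $x^{i+1}$ gains at most $2\alpha W(U)$. (If $i=q$, then $U$ is empty.) By (1), the changes in $C_i$ gain at most a further $3nR^{i+1}$. Hence
$$\Delta\le\tfrac23\Delta+3nR^{i+1},\qquad\text{that is,}\qquad\Delta\le9nR^{i+1}.$$
A move $S$ gains more than $\alpha W(S)\ge\alpha R^i$. The phase therefore has at most $9nR/\alpha$ moves, and
$$D(x^{i+1},x^i)\le9nR^{i+1}/\alpha.\tag{3}$$
There are $O(L)$ phases, which proves the time bound.

Finally, let $x=x^{-1}$ be the output and let $S$ be any nonempty set. Let $i$ be the largest index for which $S$ meets $C_i$, and put $S'=S\cap(C_i\cup C_{i-1})$. Then $W(S)\ge R^i$ and $W(S\setminus S')\le nR^{i-1}$. Summing (3) over the phases after phase $i-1$ gives $D(x^{i-1},x)\le18nR^{i-1}/\alpha$. By (1), and (2) for phase $i-1$,
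$$
\begin{aligned}
g_x(S)&\le g_{x^{i-1}}(S')+6D(x^{i-1},x)+3W(S\setminus S')\\
&\le4\alpha W(S)+111nR^{i-1}/\alpha\\
&\le 5\alpha W(S)=\varepsilon W(S).\qquad\square
\end{aligned}
$$

**Theorem 3.2** *Fix a graph $H$. Given $0<\varepsilon<1$ and a Hopfield network whose graph has no $H$ minor, a strongly ε-stable state can be found in time $2^{O(1/\varepsilon)}L^{O(1)}$, with constants depending only on $H$. In particular this holds for planar networks.*

PROOF: Demaine, Hajiaghayi, and Kawarabayashi [9] show that for fixed $H$ and any $k\ge2$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $k$ sets, such that deleting any one set leaves treewidth $O(k)$. For planar graphs one can take breadth-first levels modulo $k$, as in [1]. Apply Lemma 3.1. $\square$

For a cut game, take the energy to be minus the weight of the cut. The edges at $v$ then have total cut-game weight $W_v/2$. In an ε-stable state with $\varepsilon<1/2$, at least a fraction $1/2-\varepsilon$ of this weight is cut. No vertex can therefore improve its payoff by more than a factor $(1+2\varepsilon)/(1-2\varepsilon)$.

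**Corollary 3.3** *Fix $H$. An exact stable state of an $H$-minor-free network of precision $p$ can be found in time $2^{O(p)}L^{O(1)}$.*

PROOF: Discard neurons with $W_v=0$ as before. Let $\gamma$ be the greatest common divisor of the weights at $v$, and replace $\theta_v$ by $\gamma(\lfloor\theta_v/\gamma\rfloor+\frac12)$. The new force is positive exactly when the old one is, and its magnitude is always at least $\gamma/2\ge W_v/(2p)$. Double all numbers to restore integrality, and apply Theorem 3.2 with $\varepsilon=1/(3p)$. $\square$

The lemma also covers some families that exclude no fixed minor. As in [15], the dual of the knight's graph has a vertex for each knight's move, and two moves are adjacent if they share a square.

**Theorem 3.4** *A strongly ε-stable state can be found in time $2^{O(1/\varepsilon)}L^{O(1)}$ on the 8-neighbor mesh and the dual of the knight's graph. It can be found in polynomial time for each fixed ε on the butterfly and the cube-connected cycles. In each case the graph is assumed to be given with its standard coordinates.*

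PROOF: For the mesh, let $X_j$ consist of the rows congruent to $j$ modulo $k$. For the dual of the knight's graph, put a move into $X_j$ if the smaller row index $i$ of its two squares satisfies $\lfloor i/2\rfloor\equiv j \pmod k$. In both cases each component of $G-X_j$ lies in $O(k)$ consecutive rows, and sweeping across the columns gives treewidth $O(k)$.

For the other two graphs, let $X_j$ consist of the levels, or cycle positions, congruent to $j$ modulo $k$. A component of $G-X_j$ involves $O(k)$ levels and $O(k)$ varying address bits, so it has $2^{O(k)}$ vertices. Apply Lemma 3.1. $\square$

## 4 PLS-completeness Results

In an ε-stable state, a neuron may ignore any signal much lighter than its own weights. Information must therefore pass from light neurons to heavy ones in small steps. We first show how to evaluate a circuit with a planar network whose weights are polynomially bounded. We then turn this network into an amplifier, and assemble the reduction from columns of amplifiers.

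The idea of a control chain that releases all gates after the first incorrect one comes from Schäffer and Yannakakis [17]. Separate circuits for the bits of the objective were used by Skopalik and Vöcking [18] for congestion games. Our final bit-by-bit argument is in the spirit of Buss and Krajíček [6].

We specify networks by the terms of their energy, and use the name of a neuron for its value.

### 4.1 Chains

Call a circuit *layered* if it has the following form. Its nodes lie in horizontal layers, with the inputs at the top, the outputs at the bottom, and an even number of layers of gates. Each gate is the AND of two literals of nodes in the preceding layer, possibly of the same node. Each node feeds at most two gates, and no wires cross.

Any circuit can be made layered in polynomial time, with any prescribed order of inputs and outputs. This is the usual crossover construction (see Goldschlager [12]). Copying and negation take one gate. The exclusive-or of adjacent nodes $A,B$ is obtained by forming $(A,AB,B)$, then $(A\wedge\neg(AB),\,B\wedge\neg(AB))$, and then their OR. Adjacent nodes are exchanged by forming $(A,A\oplus B,B)$ and taking two more exclusive-ors.

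The *chain* of a layered circuit has two neurons for each gate: a gate neuron $c$ and a helper $b$. Its inputs are neurons belonging to other parts of the network, or constants. List the gates layer by layer, alternately from left to right and from right to left. Let $A,B$ be the literals of a gate, in the direction of travel. The gate contributes four consecutive *tests* $(\lambda,\mu)$:

| test | $\lambda$ | $\mu$ |
|---|---|---|
| $i+1$ | $1-A$ | $c$ |
| $i+2$ | $A$ | $1-b$ |
| $i+3$ | $B$ | $b-c$ |
| $i+4$ | $1-B$ | $c$ |

Provided $c\le b$, all entries are 0 or 1. A test *fails* if $\lambda=\mu=1$. If none of the four fails, then $c=A\wedge B$.

Let $M$ be the number of tests. The chain has *links* $\ell_0,\dots,\ell_M$, and neurons $u_t,d_t$ for each test $t$. Choose an integer *strength* $a>8M$, and put $a_t=a-8(t-1)$. Test $t$ contributes the energy
$$
\begin{aligned}
&u_t\big[a_t(1-\ell_{t-1}+\lambda_t)-(a_t-2)\ell_t-1\big]\\
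{}+{}&d_t\big[a_t(1-\ell_{t-1}+\mu_t)-(a_t-4)\ell_t-1\big]\\
{}+{}&(a_t-2)u_td_t+(a_t-6)\ell_t .
\end{aligned}\tag{4}
$$
The gate with tests $i+1,\dots,i+4$ contributes
$$2a\,c(1-b)+c\left(\tfrac12-\ell_{i+1}+\ell_{i+3}\right)+b\left(\ell_{i+2}-\tfrac12\right).\tag{5}$$
The halves will disappear when we scale.

```
          neuron in λ_t
                |
               u_t
             /  |  \
     ℓ_(t-1)    |    ℓ_t
             \  |  /
               d_t
                |
          neurons in μ_t
```
*Figure 1: The edges of one test.*

The chain is planar. Draw the tests of each layer as a row of diamonds (Figure 1) between that layer and the preceding one, with the rows joined at alternate ends. The edges from the $u_t$ to the preceding layer follow the wires of the circuit. Below the row, $b$ is joined to $d_{i+2},\ell_{i+2},d_{i+3}$. Below that, $c$ is joined to $d_{i+1},\ell_{i+1},b,d_{i+3},\ell_{i+3},d_{i+4}$, in this order. The inputs lie along the top of the drawing, the outputs along the bottom, and both $\ell_0$ and $\ell_M$ on the left side.

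The *load* on a neuron of a chain is the force on it from terms other than that chain's terms (4) and (5).

**Lemma 4.1** *Consider a stable state of a network containing a chain. Suppose that, among the chain's own neurons, only $\ell_0$, $\ell_M$ and the output gates occur in other terms, and that the load on $\ell_M$ lies in $[0,a_{M+1}]$. Then the chain exerts force $a\ell_1$ on $\ell_0$, and:*

*(a) If $\ell_0=0$, then all links are 0 and the chain exerts no force on its inputs.*

*(b) If $\ell_M=1$, then every gate has the correct value.*

*(c) If $\ell_0=1$ and the load on each output has magnitude less than $1/2$, then all links are 1.*

PROOF: The force on a helper is
$$F(b)=2ac+a_{i+2}d_{i+2}-a_{i+3}d_{i+3}+\tfrac12-\ell_{i+2}.$$
This is positive if $c=1$. Hence $c\le b$, and every $\lambda_t,\mu_t$ is 0 or 1. Next,
$$
\begin{aligned}
F(u_t)&=1+(a_t-2)(\ell_t-d_t)-a_t(1-\ell_{t-1}+\lambda_t),\\
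F(d_t)&=1+(a_t-4)\ell_t-(a_t-2)u_t-a_t(1-\ell_{t-1}+\mu_t).
\end{aligned}
$$
Thus $u_t=1$ requires $\ell_{t-1}=1$ and $\lambda_t=0$, while $d_t=1$ requires $\ell_{t-1}=1$ and $\mu_t=u_t=0$. In particular $u_t+d_t\le1$.

For $t\ge1$, the force on $\ell_t$ has three parts. Test $t$ contributes $(a_t-2)u_t+(a_t-4)d_t-(a_t-6)$. The next test, or the load if $t=M$, contributes an amount in $[0,a_t-8]$. The terms (5) contribute an amount in $[-1,1]$. The total is at least $1$ if $u_t+d_t=1$, and at most $-1$ otherwise. Therefore $\ell_t=u_t+d_t$.

Suppose $\ell_{t-1}=1$. If $\lambda_t=0$, then $F(u_t)\ge1$ because $\ell_t\ge d_t$. If $\lambda_t=1$ and $\mu_t=0$, then $u_t=0$ and $F(d_t)\ge1$. We conclude that
$$u_t=\ell_{t-1}(1-\lambda_t),\qquad d_t=\ell_{t-1}\lambda_t(1-\mu_t),\qquad \ell_t=\ell_{t-1}(1-\lambda_t\mu_t).\tag{6}$$
This proves (a) and (b). The chain's force on $\ell_0$ is $a(u_1+d_1)=a\ell_1$.

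For (c), suppose that some test fails, and let $t$ be the first. By (6), the links before $\ell_t$ are 1, and $u_j=d_j=\ell_j=0$ for all $j\ge t$. Let test $t$ belong to the gate $c$ with tests $i+1,\dots,i+4$. The tests that read $c$ as an input come later, and so exert no force on it. Apart from its load, the force on $c$ is
$$F_0=-2a(1-b)-a_{i+1}d_{i+1}+a_{i+3}d_{i+3}-a_{i+4}d_{i+4}-\tfrac12+\ell_{i+1}-\ell_{i+3}.$$
There are four cases.

- If $t=i+1$, then $c=b=1$ and $F_0=-\frac12$.
- If $t=i+2$, then $b=c=0$ and $F(b)=\frac12$.
- If $t=i+3$, then $b=1$ and $c=0$. When $A=1$, we have $d_{i+1}=0$ and $F_0=\frac12$. When $A=0$, we have $d_{i+2}=0$ and $F(b)=-\frac12$.
- If $t=i+4$, then $c=b=1$ and $B=0$. Hence $d_{i+3}=0$ and $F_0\le-\frac12$.

The load on $c$ has magnitude less than $1/2$, so in every case $b$ or $c$ is unstable. Hence no test fails, and (c) follows from (6). $\square$

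### 4.2 Evaluators and Latches

Let $N$ bound the number of tests in every chain that we use, and put $\rho=100N^2$. There are two kinds of *module*.

An *evaluator* is a chain of strength $9N$ with the additional term $-\ell_0$, which forces $\ell_0=1$. By Lemma 4.1, it computes its circuit in any stable state in which the loads on its outputs have magnitude less than $1/2$. Its force on any one input has magnitude at most $9N^2<\rho/2$.

A *latch* for a predicate $P$ starts from a chain of strength $a=\rho^2$. The circuit has input strings $y,x$, from left to right. It outputs the bit $f=P(y,x)$, leftmost, and a copy of $y$. The latch has one further input $\tau$, called the *trigger*, and one further neuron $z$. Writing $s=\ell_0$, $e=\ell_M$ and $J=a_{M+1}=a-8M$, we add the terms
$$-J(1-s)e+s(9N-10N\tau)+Jz\left(\tfrac52-s-e-f\right).\tag{7}$$
Other modules will read only $z$ and the copy of $y$. The force of the latch on any bit of its input strings has magnitude at most $N\rho^2<\rho^3/2$.

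To keep the drawing planar, run the edge $se$ down the left side, place $z$ to the left of it, and attach $\tau$ to $s$ from above. The terminals then occur around the boundary in the order: trigger, input $y$, input $x$, output $y$, $z$.

The edge $se$ almost cancels the force of the chain on $s$. This is what lets a light trigger switch a heavy chain.

**Lemma 4.2** *Consider a stable state in which other modules exert a force of magnitude less than $J/2$ on the neuron $z$ of a latch.*

*(a) If $z=1$, then $P(y,x)$ holds and the output string equals $y$.*

*(b) If $z=0$ and the loads on the output string have magnitude less than $1/2$, then $s=\tau$. If moreover $\tau=1$, then $P(y,x)$ is false.*

PROOF: The last term of (7) forces $z=sef$. The load on $e$ is $J(1-s)+Jz$, which lies in $[0,J]$ because $z\le s$. So Lemma 4.1 applies, and (a) follows from its part (b).

In case (b) the load on $f$ is zero, so by Lemma 4.1 every link equals $s$. Hence
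$$F(s)=(a-J)s-9N+10N\tau,\qquad 0\le a-J\le8N.$$
This is negative when $\tau=0$ and positive when $\tau=1$, so $s=\tau$. If $\tau=1$, then $s=e=1$. Thus $f$ is computed correctly, and $z=0$ gives $f=0$. $\square$

### 4.3 The Reduction

**Theorem 4.3** *For every fixed rational $\delta>0$, finding an $n^{-\delta}$-stable state of an $n$-neuron Hopfield network is PLS-complete, even for planar networks of degree at most 14 and precision at most $n^\delta$. Finding an exact stable state of such networks is also PLS-complete.*

PROOF: Take an instance $(\sigma,\varphi)$ of LocalOpt. Let $\varphi_j(x)=\lfloor\varphi(x)/2^{m-j}\rfloor$ be the number formed by the leading $j$ bits of $\varphi(x)$. Let $P_j(y,x)$ be the predicate $\varphi_j(y)>\varphi_j(x)$.

*Construction.* Put $K_j=5(m-j)+6$ for $0\le j\le m$. We use the modules below, where $1\le j\le m$ and $1\le k\le K_j$. The module $Q_{j,k}$ is a latch for $P_j$, and all the others are evaluators.

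| module | exponent | reads | outputs |
|---|---|---|---|
| $S_0$ | $K_0-1$ | the constant $x^0=0^r$ | two copies of $x^0$ |
| $B_{j,k}$ | $k+3$ | a string from $B_{j,k+1}$, or from $S_{j-1}$ if $k=K_j$ | two copies of it |
| $Q_{j,1}$ | $1$ | $x$ from $B_{j,1}$; $y$ from $T$; the constant $\tau=1$ | $z$ and $y$ |
| $Q_{j,k}$, $k>1$ | $k$ | $x$ from $B_{j,k}$; $(\tau,y)$ from the outputs $(z,y)$ of $Q_{j,k-1}$ | $z$ and $y$ |
| $S_j$ | $K_j-1$ | $x^{j-1}$ from $S_{j-1}$; $(z,y)$ from $Q_{j,K_j}$ | two copies of $x^j$, which is $y$ if $z=1$ and $x^{j-1}$ otherwise |
| $T$ | $4$ | $x^m$ from $S_m$ | $m$ copies of $h=\sigma(x^m)$ |

Each output copy is read by at most one module. The energy of the network is the sum of the energies of the modules, where a module of exponent $\kappa$ is multiplied by $2\rho^\kappa$. The circuits have polynomial size and do not depend on $N$, so the construction takes polynomial time.

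*Planarity and degree.* Place $B_{j,k}$ at the point $(2j-1,k)$, $Q_{j,k}$ at $(2j,k)$, $S_j$ at $(2j,K_j+1)$ for $0\le j\le m$, and $T$ at $(2m+1,0)$. The straight segments joining each module to those that it reads do not cross. Around each point the incoming segments are consecutive.

Replace each segment by a bundle of parallel wires, putting the trigger and $z$ wires on the right of each column of latches. Replace each point by the drawing of its module, reflected if necessary. Since a layered circuit can have any order of inputs and outputs, the wires can be attached without crossings.

A gate neuron has six neighbors from its own gate and at most eight from the gates it feeds. Every other neuron has degree at most 11. So the degree is at most 14.

*The evaluators are correct.* Fix a stable state, and measure the forces on the neurons of each module in that module's own scale. An output of an evaluator is read, if at all, by an evaluator whose exponent is smaller by at least 1 or by a latch whose exponent is smaller by 3. By the bounds of Section 4.2, its load has magnitude less than $1/2$. Hence all evaluators are correct. In particular, every $Q_{j,k}$ has $x=x^{j-1}$, and $Q_{j,1}$ has $y=h$.

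Likewise, $S_j$ exerts a force of magnitude less than $1/2$ on each output of $Q_{j,K_j}$. For $k<K_j$, the next latch exerts a force of at most $10N\rho<J/2$ on the neuron $z$ of $Q_{j,k}$. So Lemma 4.2 applies to every latch.

*The columns detect improvements.* Fix $j$, and write $z_k$ for the neuron $z$ of $Q_{j,k}$. We claim that
$$\varphi_j(x^j)>\varphi_j(x^{j-1}),\qquad\text{or else}\qquad x^j=x^{j-1}\ \text{ and }\ \varphi_j(h)\le\varphi_j(x^{j-1}).\tag{8}$$
If $z_{K_j}=1$, Lemma 4.2(a) gives the first alternative.

Suppose $z_{K_j}=0$, so that $x^j=x^{j-1}$. We show by downward induction on $k$ that $Q_{j,k}$ satisfies the hypothesis of Lemma 4.2(b). We have just seen this for $k=K_j$. Assume it for some $k>1$. If $z_{k-1}=1$, then by Lemma 4.2(a) the latch $Q_{j,k}$ has trigger 1 and an input satisfying $P_j$, contrary to Lemma 4.2(b). Hence $z_{k-1}=0$, and $Q_{j,k}$ has $s=0$. By Lemma 4.1(a), it puts no load on the output string of $Q_{j,k-1}$. This completes the induction.

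The trigger of $Q_{j,1}$ is 1, so $P_j(h,x^{j-1})$ is false. This proves (8).

*Recovering a solution.* We show by induction that $\varphi_j(h)\le\varphi_j(x^j)$. For $j=0$ both sides are zero. For $j\ge1$, the second alternative of (8) gives the inequality directly. Under the first alternative,
$$\varphi_j(h)\le2\varphi_{j-1}(h)+1\le2\varphi_{j-1}(x^{j-1})+1\le\varphi_j(x^{j-1})+1\le\varphi_j(x^j).$$
Taking $j=m$ gives $\varphi(\sigma(x^m))\le\varphi(x^m)$. Thus every stable state contains a solution of LocalOpt.

*Approximate stability.* Each neuron $v$ occurs in the terms of at most two modules, whose exponents differ by at most 5. Let $\kappa$ be the smaller exponent. The weights and threshold of $v$ are multiples of $\rho^\kappa$. Before scaling, no edge weight exceeds $2\rho^2$ in magnitude, so
$$W_v\le14\cdot2\rho^2\cdot2\rho^{\kappa+5}=56\rho^7\cdot\rho^\kappa.$$
The precision is therefore at most $56\rho^7$. A positive gain at $v$ is at least $\rho^\kappa$, so for $\varepsilon<1/(56\rho^7)$ every ε-stable state is stable. This proves hardness at inverse polynomial accuracy. To obtain the stated exponent, add polynomially many isolated neurons so that $n^\delta>56\rho^7$. $\square$

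We finish by combining the two main theorems.

**Corollary 4.4** *Let $\mathcal S$ be a minor-closed class other than the class of all graphs. On networks with graphs in $\mathcal S$, an ε-stable state can be found in time $2^{O(1/\varepsilon)}L^{O(1)}$. Unless all of PLS is solvable in polynomial time, one can be found in time $(L/\varepsilon)^{O(1)}$ if and only if $\mathcal S$ omits some planar graph.*

PROOF: The first assertion is Theorem 3.2. If $\mathcal S$ omits a planar graph, then it has bounded treewidth (Robertson and Seymour [16]), and dynamic programming finds a state of minimum energy in polynomial time. Otherwise Theorem 4.3 applies. $\square$

## Conclusion

How nearly can a conventional computer stabilize a planar Hopfield network with arbitrary thresholds? In polynomial time it can bring every neuron within relative error $1/\log n$ of stability, and it can do the same whenever a fixed minor is excluded. It cannot reach error $n^{-\delta}$ in polynomial time unless the same is true of every problem in PLS. The range between these bounds remains open. However, by Theorem 4.3, a planar algorithm running in time $2^{(1/\varepsilon)^{o(1)}}L^{O(1)}$ would solve every problem in PLS in time $2^{L^{o(1)}}$.
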